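# Kernel regression estimators of the mode for stationary ergodic processes: a correction and short proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouzebda and Didi stated a rate of strong consistency and a central limit theorem for the maximiser of the Nadaraya–Watson estimator built from a stationary ergodic continuous time process. We show that their central limit theorem is false under its numbered assumptions, and vacuous if the observations must also have a joint density. We prove a corrected version, in continuous and in discrete time, from one moment bound and one local expansion. It assumes a nondegenerate maximum, martingale difference errors with all conditional moments, uniformly Lipschitz conditional design densities, a smooth centred kernel, and an undersmoothing bandwidth with $Th^{d+4}\to\infty$. In continuous time the assumptions force the errors to vanish, and the limit is degenerate. We also obtain the announced consistency rate by an averaging argument, under nondegeneracy and uniformity conditions that the original proof uses as well.

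**Keywords** Mode · Nadaraya–Watson estimator · Ergodic processes · Martingale differences · Strong consistency · Asymptotic normality

**Mathematics Subject Classification** 62G08 · 62G20 · 60F05

## 1 Introduction

The position of a peak is often the most informative feature of a curve, and a natural estimate of it is the maximiser of a kernel smoother. For densities this idea is due to Parzen [13] and was developed by Eddy [5] and Romano [15]; see Mokkadem et al. [11] for multivariate results. For regression curves, Müller [12] treated fixed designs and Ziegler [16,17] independent random designs. Martingale methods that replace mixing by ergodicity in kernel regression appear in Laïb and Louani [10] and, for continuous time, in Didi and Louani [4]. Bouzebda and Didi [2] brought these two lines of work together.

Let $(X_t,Y_t)_{t\ge0}$ be a jointly measurable, strictly stationary, ergodic process in $\mathbb R^d\times\mathbb R^q$, and let $f$ be the density of $X_0$. Suppose that $\psi(Y_0)$ is integrable and that
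$$m(x)=\mathbb E(\psi(Y_0)\mid X_0=x)$$
attains its supremum at a single point $\Theta$, interior to a compact set $\mathcal C$. For a kernel $K$ and a bandwidth $h=h_T\to0$, put
$$f_T(x)=\frac1{Th^d}\int_0^TK\Big(\frac{x-X_t}h\Big)dt,\qquad M_T(x)=\frac1{Th^d}\int_0^T\psi(Y_t)K\Big(\frac{x-X_t}h\Big)dt.$$
The estimator $\widehat m_T(x)=\widehat m_T(x,\psi)$ equals $M_T(x)/f_T(x)$ if $f_T(x)\ne0$, and $T^{-1}\int_0^T\psi(Y_t)dt$ otherwise. As in [2], $\widehat\Theta_T$ is any maximiser of $\widehat m_T$ over $\mathcal C$; its existence and measurability are presupposed.

Theorem 2.4 of [2] asserts that, if $m$ is Hölder of order $\beta$,
$$|\widehat\Theta_T-\Theta|=O(h^\beta)+O\Big(\Big(\frac{\log T}{Th^d}\Big)^{1/2}\Big)\quad\text{a.s.}\tag{1.1}$$
Write $H=\nabla^2m(\Theta)$ and $G=\int\nabla K\,\nabla K^\top$. The main result of [2], Theorem 2.5, asserts uniform convergence of $\nabla^2\widehat m_T$ on $\mathcal C$ and the limit laws
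$$\sqrt{Th^{d+1}}\,\nabla\widehat m_T(\Theta)\xrightarrow{D}N(0,V_0),\qquad \sqrt{Th^{d+1}}\,(\widehat\Theta_T-\Theta)\xrightarrow{D}N(0,H^{-1}V_0H^{-1}),\tag{1.2}$$
where $V_0=\mathbb E(\psi^2(Y_0)\mid X_0=\Theta)\,G/f(\Theta)$.

**We do not prove (1.2) as printed, because it is either false or vacuous** (Proposition 2.2). Adding a constant to $\psi$ changes $V_0$ but leaves both statistics unchanged. Theorem 2.3 proves a corrected form of each of the three assertions, under the additional conditions stated there. Theorem 2.1 gives (1.1), under two conditions that [2] uses in its proof but omits from its statement.

The argument of [2] follows Parzen's route: uniform convergence of the estimator, uniform convergence of its Hessian, and a Taylor expansion at a random point. Our proof of the limit laws uses none of these, and no exponential inequality. On the scale of the bandwidth, $m$ is nearly a quadratic form, and convolution with a centred kernel does not change the gradient of a quadratic form. One moment bound controls everything else.

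The tools are borrowed. The martingale decomposition is that of [2,4,10], and comparing a rescaled estimator with a parabola goes back to Eddy [5]. Controlling a random field through moments of its increments follows Ibragimov and Has'minskii [7]. Our localisation is a variant of the shell argument of Kim and Pollard [9]. Lemma 4.1 is a form of the classical fact that pointwise white noise is not measurable; see Kallianpur [8] or Biskup [1]. For independent univariate data, asymptotic normality is due to Ziegler [17].

Section 2 states the assumptions and results, and Section 3 discusses their scope. The proofs are in Section 4, and the Appendix contains two examples.

## 2 Main results

Let $\mathcal F_t=\sigma\{(X_s,Y_s):0\le s<t\}$, which is trivial for $t\le0$. We treat two settings together.

- In *continuous time*, the setting of [2], a lag $\delta>0$ is fixed.
- In *discrete time*, $t$ and $T$ are integers, $\int_0^T\!dt$ means $\sum_{t=0}^{T-1}$, and $\delta=0$.

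### 2.1 Assumptions

The labels (A.1)–(A.7) always refer to [2]. Our conditions are the following.

**(H.1)** $K$ is a Hölder continuous probability density that vanishes outside the ball $\{|v|\le R\}$.

**(H.2)** $f$ is continuous, and $f\ge\lambda>0$ on $\mathcal C$.

**(H.3)** Given $\mathcal F_{t-\delta}$, the variable $X_t$ has a jointly measurable conditional density $p_t$, and:

- (i) every $p_t$ is Lipschitz with the same nonrandom constant $L$;
- (ii) for each $x$, $\bar p_T(x):=T^{-1}\int_0^Tp_t(x)dt\to f(x)$ a.s.

**(H.4)** For every $t$:

- (i) $\mathbb E(\psi(Y_t)\mid\mathcal F_t,X_t)=m(X_t)$;
- (ii) $m$ is Hölder of some order $\beta>0$ on $\mathbb R^d$;
- (iii) for each integer $k\ge2$, $\mathbb E(|\psi(Y_t)|^k\mid\mathcal F_t,X_t)=\Phi_k(X_t)$ with $\Phi_k$ continuous.

**(H.5)** $m$ is $C^2$ on a closed ball centred at $\Theta$, and $H$ is nonsingular. We write $\omega$ for the modulus of continuity of $\nabla^2m$ on this ball.

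**(H.6)** The kernel and the bandwidth satisfy:

- (i) $\nabla K$ exists and is Hölder continuous, and $\int vK(v)dv=0$;
- (ii) $Th^{d+4}\to\infty$ and $Th^{d+4}(h+\omega(h))^2\to0$.

### Comments on hypotheses

Conditions (H.1)–(H.5) follow from (A.1), (A.3), (A.4), (A.6) and (A.7) respectively, except for the uniformity of $L$. That uniformity is not written in (A.4), but [2] uses it in the display preceding its equation (4.10). Condition (A.6)(i) is printed with $|\psi|$ in place of $\psi$. This forces $\psi(Y_t)\ge0$ a.s., so it still implies (H.4)(i).

Condition (H.6) is an addition, used only for the limit laws. Bandwidths satisfying (H.6)(ii) always exist: solve $Th^{d+4}(h+\omega(h))=1$. If $\nabla^2m$ is Lipschitz near $\Theta$, the second requirement reads $Th^{d+6}\to0$.

### 2.2 Theoretical properties

#### 2.2.1 Consistency

**Theorem 2.1** *In continuous time, assume (H.1)–(H.3), (H.4)(i)–(ii) and (H.5). Then, for every bandwidth $h\to0$,*
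$$|\widehat\Theta_T-\Theta|=O\big(h+T^{-1/(d+2)}\big)\quad\text{a.s.}$$
*In particular, (1.1) holds, even without the logarithm. Condition (H.3)(i) may be replaced by (A.5), which says that $\bar p_T\to f$ uniformly, a.s.*

Theorem 2.4 of [2] does not list (A.7), although its proof invokes it. Example 5.2 shows that (H.5) cannot simply be deleted. Moreover, equation (4.41) of [2] bounds the squared error, so the argument there yields only the square root of the rate (1.1).

#### 2.2.2 Asymptotic normality

We first record why (1.2) has to be changed.

**Proposition 2.2** *Let time be continuous.*

1. *Suppose that $K$ is $C^1$ and that (A.1)–(A.7) hold for $\psi$, as they do in Example 5.1. Then they hold for $\psi+c$ for all $c>0$. For large $c$, each limit in (1.2) fails for at least one of $\psi$ and $\psi+c$. This remains so for any bandwidth and any normalising sequence.*
2. *If $(X_0,Y_0)$ has a Lebesgue density, as the introduction of [2] supposes, then (H.2), (H.4)(i) and (H.5) are contradictory. Hence so are (A.1)–(A.7).*

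The correct covariance involves the conditional variance. Put
$$\sigma^2=\Phi_2(\Theta)-m(\Theta)^2,\qquad V=\frac{\sigma^2}{f(\Theta)}\,G.$$

**Theorem 2.3** *Assume (H.1)–(H.5), in continuous or discrete time.*

1. *Under (H.6),*
$$\sqrt{Th^{d+2}}\,\nabla\widehat m_T(\Theta)\xrightarrow{D}N(0,V),\qquad \sqrt{Th^{d+2}}\,(\widehat\Theta_T-\Theta)\xrightarrow{D}N(0,H^{-1}VH^{-1}).$$
*In continuous time $\sigma^2=0$, so both limits are the point mass at $0$.*
2. *Suppose that $K$ has Hölder continuous second derivatives, that $m$ is $C^2$ near $\mathcal C$, and that the $p_t$ are $C^2$ with second derivatives bounded by one nonrandom constant. If $Th^{d+4+\varepsilon}\to\infty$ for some $\varepsilon>0$, then*
$$\sup_{x\in\mathcal C}|\nabla^2\widehat m_T(x)-\nabla^2m(x)|\xrightarrow{\mathbb P}0.$$

Part 2 is not used in the proof of part 1.

#### Confidence set

Define
$$\widehat H=\nabla^2\widehat m_T(\widehat\Theta_T),\qquad \widehat V=\frac{\widehat m_T(\widehat\Theta_T,\psi^2)-\widehat m_T(\widehat\Theta_T,\psi)^2}{f_T(\widehat\Theta_T)}\,G.$$

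**Corollary 2.4** *In discrete time, assume the hypotheses of both parts of Theorem 2.3, and let $\sigma^2>0$. If $q_\tau$ is the $\tau$-quantile of $\chi^2_d$, then the ellipsoid*
$$\{\theta:\ Th^{d+2}(\widehat\Theta_T-\theta)^\top\widehat H\widehat V^{-1}\widehat H(\widehat\Theta_T-\theta)\le q_\tau\}$$
*contains $\Theta$ with probability tending to $\tau$.*

**Remark 2.5** One can allow nonzero errors in continuous time by replacing $\mathcal F_t$ with $\mathcal F_{t-\delta}$ in (H.4). This alone does not remove the degeneracy. Keep the other hypotheses of Theorem 2.3(1), and suppose that (H.3)(i) holds for every small lag, with $L$ depending on the lag. Then both normalised statistics still tend to $0$ in probability. This is proved at the end of Section 4. It reflects the faster continuous time rates found by Castellana and Leadbetter [3].

## 3 Concluding remarks

The assumptions of [2] describe a regression without noise. This is why an averaging argument gives (1.1), and why the corrected limit is degenerate. In discrete time the same assumptions allow noise, and the same proof gives a proper normal limit whenever $\sigma^2>0$. We have not obtained a nondegenerate limit in continuous time. Remark 2.5 suggests that its normalisation would have to depend on the local behaviour of the paths.

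## 4 Proofs

Besides the ergodic theorem, we use three textbook results. Here $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$.

**(R)** *Rosenthal's inequality* [6, Theorem 2.12]. For martingale differences $(\xi_j,\mathcal G_j)$ and $p\ge2$,
$$\mathbb E\Big|\sum\xi_j\Big|^p\le C_p\Big\{\mathbb E\Big(\sum\mathbb E(\xi_j^2\mid\mathcal G_{j-1})\Big)^{p/2}+\sum\mathbb E|\xi_j|^p\Big\}.$$

**(K)** *Kolmogorov's criterion* [14, Theorem I.2.1 and its proof]. Let $Z$ be a continuous random field on a unit cube $Q\subset\mathbb R^d$, and let $0<\gamma\le1$ and $p>2d/\gamma$. If $\|Z(u)\|_p\le A$ and $\|Z(u)-Z(v)\|_p\le A|u-v|^\gamma$ on $Q$, then
$$[Z]_Q:=\sup_Q|Z|+\sup_{u\ne v}\frac{|Z(u)-Z(v)|}{|u-v|^{\gamma/2}}$$
has $L^p$ norm at most $C(d,p,\gamma)A$.

**(M)** *Martingale central limit theorem* [6, Corollary 3.1]. Consider an array of martingale differences for a fixed filtration. Suppose that the row sums of the conditional variances tend in probability to a constant $s^2\ge0$, and that the row sums of the third absolute moments tend to $0$. Then the row sums converge in law to $N(0,s^2)$.

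Since $\widehat m_T(\cdot,\psi+c)=\widehat m_T(\cdot,\psi)+c$, we may and do assume that **$m(\Theta)=0$**, except in the proof of Proposition 2.2. After this shift the conditional moments remain locally bounded. The second one is still a continuous function $\Phi_2$ of $X_t$, and now $\Phi_2(\Theta)=\sigma^2$. Nothing else from (H.4)(iii) is used.

Let $\mathcal C'$ be the closed $1$-neighbourhood of $\mathcal C$. By (H.5), $H$ is negative definite. Taylor's formula near $\Theta$ and compactness away from $\Theta$ give $a,A>0$ such that
$$a|x-\Theta|^2\le-m(x)\le A|x-\Theta|^2,\qquad x\in\mathcal C'.\tag{4.1}$$
An $L$-Lipschitz probability density is bounded in terms of $L$ and $d$, so the $p_t$ are uniformly bounded. The $\bar p_T$ are $L$-Lipschitz and converge a.s. on a countable dense set. Hence, almost surely,
$$\sup_{\mathcal C}|\bar p_T-f|\to0,\quad\text{and eventually }\bar p_T\ge\lambda/2\text{ within distance }Rh\text{ of }\mathcal C.\tag{4.2}$$
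Condition (A.5) also implies (4.2).

**Lemma 4.1** *In continuous time, (H.4)(i) implies that $\psi(Y_t)=m(X_t)$ a.s. for every $t$.*

**Proof of Lemma 4.1**

Put $e_t=\psi(Y_t)-m(X_t)$. For $s<t$ we have $\mathbb E(e_t\operatorname{sgn}e_s)=0$, so by Fubini's theorem
$$\mathbb E\Big(e_t\cdot n\int_{t-1/n}^t\operatorname{sgn}e_s\,ds\Big)=0,\qquad n>1/t.$$
By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $t$ the inner average tends a.s. to $\operatorname{sgn}e_t$. Dominated convergence gives $\mathbb E|e_t|=0$ for such $t$. Stationarity extends this to all $t$. □

Let $w$ be one of the functions $1,\psi,\psi^2$, and let $\mu_w$ be $1,m,\Phi_2$ respectively. For a bounded Borel function $g$ vanishing outside $\mathcal C'$, set
$$S_T(w,g)=\int_0^Tw(Y_t)g(X_t)\,dt-T\int\mu_w\,g\,\bar p_T.$$

**Lemma 4.2** *Assume (H.2)–(H.4). If $g$ vanishes outside $B\subset\mathcal C'$ and $T\operatorname{vol}B\ge1$, then for every $p\ge2$*
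$$\|S_T(w,g)\|_p\le C_p\,(T\operatorname{vol}B)^{1/2}\sup|g|.$$
*For $w=1$ and $p=2$, neither (H.3)(i) nor (H.4) is needed.*

**Proof of Lemma 4.2**

We may take $\sup|g|=1$. Put $\zeta_t=w(Y_t)g(X_t)$. By (H.4), $\mathbb E(\zeta_t\mid\mathcal F_{t-\delta})=\int\mu_wgp_t$. Thus $S_T(w,g)=\int_0^T\xi_t\,dt$, where $\xi_t=\zeta_t-\mathbb E(\zeta_t\mid\mathcal F_{t-\delta})$. The bounds on the conditional moments and on $p_t$ give
$$\mathbb E\big(|\zeta_t|^k+|\xi_t|^k\mid\mathcal F_{t-\delta}\big)\le C_k\operatorname{vol}B,\qquad k\ge1.\tag{4.3}$$
In discrete time the $\xi_t$ are martingale differences, and (R) bounds $\mathbb E|S_T|^p$ by $C\{(T\operatorname{vol}B)^{p/2}+T\operatorname{vol}B\}$. This gives the claim.

In continuous time, write
$$S_T(w,g)=\int_0^{2\delta}\sum_{j\ge0:\ s+2j\delta<T}\xi_{s+2j\delta}\,ds.$$
For each $s$, the sum has $O(T)$ terms, and they are martingale differences for $(\mathcal F_{s+(2j+1)\delta})_j$. Apply (R) to the sum and Minkowski's inequality to the integral.

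For $w=1$ and $p=2$, the argument needs only $\mathbb E\xi_t^2\le\int_Bf\le C\operatorname{vol}B$. □

Put $\mathcal U_T=(\mathcal C-\Theta)/h$. For a Hölder function $k$ vanishing outside $\{|v|\le R\}$, define
$$Z^{w,k}(u)=(Th^d)^{-1/2}\,S_T\Big(w,\ k\Big(u-\frac{\cdot-\Theta}h\Big)\Big).$$

**Lemma 4.3** *Assume (H.2)–(H.4) and $Th^d\to\infty$. Then $Z=Z^{w,k}$ has the following properties.*

- *(a) $\sup_{u\in\mathcal U_T}(1+|u|)^{-\varepsilon}|Z(u)|=O_{\mathbb P}(1)$ for every $\varepsilon>0$.*
- *(b) $Z(u_T)-Z(0)\xrightarrow{\mathbb P}0$ whenever $u_T\xrightarrow{\mathbb P}0$.*

**Proof of Lemma 4.3**

Let $\gamma\le1$ be a Hölder exponent of $k$, and take $p>\max(2d/\gamma,d/\varepsilon)$. Consider a cube $Q_j=j+[-\frac12,\frac12]^d$, $j\in\mathbb Z^d$, that meets $\mathcal U_T$. For large $T$, the test functions defining $Z(u)$, $u\in Q_j$, all vanish outside one ball of radius $(R+\sqrt d)h$ contained in $\mathcal C'$.

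Lemma 4.2 gives $\|Z(u)\|_p\le C$ and $\|Z(u)-Z(v)\|_p\le C|u-v|^\gamma$ on $Q_j$. By (K), $\mathbb E[Z]_{Q_j}^p\le C$ uniformly in $j$ and large $T$. The case $j=0$ gives (b). The $p$-th moment of the supremum in (a) is at most $C\sum_j(1+|j|)^{-p\varepsilon}<\infty$. □

**Proof of Theorem 2.1**

Let $r_T=T^{-1/(d+2)}$, and let $B_T$ be the ball of radius $r_T$ about $\Theta$. By Lemma 4.2, the ratio $S_T(1,\mathbf 1_{B_T})/(T\operatorname{vol}B_T)$ has second moment $O(T^{-2/(d+2)})$. It therefore tends to $0$ a.s. along $T=2^n$. By (4.2), for all large $n$ the process spends positive time in $B_{2^n}$ before time $2^n$.

Hence, for all large $T$, it spends positive time within $2r_T$ of $\Theta$ before time $T$. Since $\int K=1$, the integral of $f_T$ over the ball of radius $2r_T+Rh$ about $\Theta$ is then positive. Choose $x_T$ in this ball with $f_T(x_T)>0$. Eventually $x_T\in\mathcal C$.

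By Lemma 4.1, whenever $f_T(x)>0$, the number $\widehat m_T(x)$ is a weighted average of values of $m$ within distance $Rh$ of $x$. Thus (4.1) gives
$$\widehat m_T(\widehat\Theta_T)\ge\widehat m_T(x_T)\ge-4A(r_T+Rh)^2\longrightarrow0.$$
Where $f_T$ vanishes, $\widehat m_T$ equals $T^{-1}\int_0^Tm(X_t)dt$, which tends to $\mathbb Em(X_0)<0$. So eventually $f_T(\widehat\Theta_T)>0$. Some $y$ within $Rh$ of $\widehat\Theta_T$ then satisfies $m(y)\ge\widehat m_T(\widehat\Theta_T)$. By (4.1), $a|y-\Theta|^2\le4A(r_T+Rh)^2$, which proves the bound.

Finally, $\beta\le1$ because $m$ is not constant, and $h<r_T$ implies $r_T\le(Th^d)^{-1/2}$. Therefore $h+r_T\le2h^\beta+(Th^d)^{-1/2}$ for large $T$, and (1.1) follows. □

**Proof of Proposition 2.2**

1. By Lemma 4.1, $\psi(Y_t)+c=m(X_t)+c$ a.s. This is a continuous function of $X_t$, and it is nonnegative if $\psi(Y_t)$ is. So the conditional moment identities in (A.6) hold for $\psi+c$. The other assumptions concern only $K$, the process, and the regularity of $m$, and they are unaffected.

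   The shift changes neither $\nabla\widehat m_T$ nor $\widehat\Theta_T$. It turns $V_0$ into $(m(\Theta)+c)^2G/f(\Theta)$, and $G\ne0$ because $K$ is not constant. For large $c$, one sequence would thus have two different limit laws.

2. Let $E$ be the countable set of values $z$ for which $\{\psi=z\}$ has positive Lebesgue measure. By Lemma 4.1, the joint density is concentrated on $\{(x,y):\psi(y)=m(x)\}$. By Fubini's theorem and (H.2), $m(x)\in E$ for almost every $x\in\mathcal C$.

   On a small ball about $\Theta$, however, $m$ decreases strictly along every ray from $\Theta$. Each level set of $m$ in this ball is therefore null, and so is the set where $m\in E$. This is a contradiction. □

**Proof of Theorem 2.3, part 1**

Put $\alpha=(Th^{d+4})^{-1/2}$ and $b=h+\omega(h)$. By (H.6), $\alpha\to0$ and $b=o(\alpha)$. Let $\varphi=\bar p_T(\Theta)$, which tends to $f(\Theta)$. Write $Z=Z^{\psi,K}$ and $Z^0=Z^{1,K}$. Their partial derivatives are fields of the same kind, with $\partial_iK$ in place of $K$, so Lemma 4.3 applies to them too.

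A change of variables gives
$$N(u):=h^{-2}M_T(\Theta+hu)=\bar N(u)+\alpha Z(u),\qquad D(u):=f_T(\Theta+hu)=\bar D(u)+h^2\alpha Z^0(u),$$
where
$$\bar N(u)=\int K(u-v)\,h^{-2}(m\bar p_T)(\Theta+hv)\,dv,\qquad \bar D(u)=\int K(u-v)\,\bar p_T(\Theta+hv)\,dv.$$

*Step 1: expansion.* Uniformly for bounded $v$, (H.3)(i) and (H.5) give
$$\bar p_T(\Theta+hv)=\varphi+O(h),\qquad h^{-2}(m\bar p_T)(\Theta+hv)=\tfrac12\varphi\,v^\top Hv+O(b).$$
Here we used $\omega(Ch)\le(C+1)\omega(h)$. Since $K$ is centred, integration by parts gives
$$\int\nabla K(u-v)\,\tfrac12v^\top Hv\,dv=\int K(u-v)Hv\,dv=Hu.$$
With Lemma 4.3(a) we obtain, uniformly for bounded $u$,
$$N=O_{\mathbb P}(1),\quad\nabla N=\varphi Hu+\alpha\nabla Z+O(b),\quad D=\varphi+O_{\mathbb P}(h),\quad\nabla D=O_{\mathbb P}(h).$$
In particular, $D>0$ on any given bounded set with probability tending to one. The quotient rule then yields, uniformly for bounded $u$,
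$$h^{-1}\nabla\widehat m_T(\Theta+hu)=\nabla(N/D)(u)=Hu+\frac\alpha\varphi\nabla Z(u)+o_{\mathbb P}(\alpha).\tag{4.4}$$

*Step 2: localisation.* Let $\widehat u=(\widehat\Theta_T-\Theta)/h$. We work on the event where $D(0)>0$ and the lower bound in (4.2) holds; its probability tends to one. Put $c=N(0)/D(0)=O_{\mathbb P}(1)$. Maximality gives $N(\widehat u)\ge cD(\widehat u)$. This also holds if $D(\widehat u)=0$, since then $N(\widehat u)=0$.

For all $u\in\mathcal U_T$, (4.1), (4.2) and Jensen's inequality give
$$-\bar N(u)\ge\frac{a\lambda}2\int K(u-v)|v|^2dv\ge\frac{a\lambda}2|u|^2.$$
Since $\bar D$ is bounded, Lemma 4.3(a) now gives
$$\frac{a\lambda}2|\widehat u|^2\le\alpha|Z(\widehat u)|+|c|\,D(\widehat u)\le O_{\mathbb P}(1)(1+|\widehat u|).$$
Hence $\widehat u=O_{\mathbb P}(1)$.

*Step 3: linearisation.* By Step 2, we may evaluate (4.4) at $\widehat u$. With probability tending to one, $\widehat\Theta_T$ is interior to $\mathcal C$, so the left side vanishes there. It follows that $\widehat u=O_{\mathbb P}(\alpha)=o_{\mathbb P}(1)$. By Lemma 4.3(b), $\nabla Z(\widehat u)=\nabla Z(0)+o_{\mathbb P}(1)$.

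Since $(h\alpha)^{-1}=\sqrt{Th^{d+2}}$, taking $u=0$ and $u=\widehat u$ in (4.4) gives
$$\begin{aligned}\sqrt{Th^{d+2}}\,\nabla\widehat m_T(\Theta)&=\nabla Z(0)/f(\Theta)+o_{\mathbb P}(1),\\ \sqrt{Th^{d+2}}\,(\widehat\Theta_T-\Theta)&=-H^{-1}\nabla Z(0)/f(\Theta)+o_{\mathbb P}(1).\end{aligned}\tag{4.5}$$

*Step 4: the limit.* It remains to show that $\nabla Z(0)\xrightarrow{D}N(0,\sigma^2f(\Theta)G)$. Fix $z\in\mathbb R^d$, and put $k=z^\top\nabla K$ and $g(x)=k((\Theta-x)/h)$. Define $\zeta_t$ and $\xi_t$ as in the proof of Lemma 4.2, with $w=\psi$. Then
$$z^\top\nabla Z(0)=(Th^d)^{-1/2}\int_0^T\xi_t\,dt.$$

In discrete time, (4.3) gives $\mathbb E(\zeta_t\mid\mathcal F_t)=O(h^d)$. Therefore, almost surely,
$$\frac1{Th^d}\sum_{t<T}\mathbb E(\xi_t^2\mid\mathcal F_t)=\int k^2(v)(\Phi_2\bar p_T)(\Theta-hv)\,dv+O(h^d)\longrightarrow\sigma^2f(\Theta)\,z^\top Gz.$$
Also by (4.3), the normalised third absolute moments sum to $O((Th^d)^{-1/2})$. Now (M) and the Cramér–Wold device give the limit.

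In continuous time, Lemma 4.1 gives $S_T(\psi,g)=S_T(1,mg)$, and $\sup|mg|=O(h^2)$ by (4.1). So $\|z^\top\nabla Z(0)\|_2=O(h^2)$ by Lemma 4.2. Lemma 4.1 also gives $\Phi_2=m^2$ almost everywhere on $\mathcal C$, hence $\sigma^2=0$ by continuity. □

**Proof of Theorem 2.3, part 2**

Let $K_h=h^{-d}K(\cdot/h)$. By Lemma 4.3(a), all derivatives of order at most two of $M_T-K_h*(m\bar p_T)$ and of $f_T-K_h*\bar p_T$ are
$$O_{\mathbb P}\big((Th^{d+4})^{-1/2}h^{-\varepsilon/2}\big)=o_{\mathbb P}(1)$$
uniformly on $\mathcal C$. By Leibniz's rule, each derivative of order at most two of $K_h*(m\bar p_T)-m\,(K_h*\bar p_T)$ is a finite sum of terms
$$\int K_h(x-y)\{\partial^\nu m(y)-\partial^\nu m(x)\}\,\partial^{\nu'}\bar p_T(y)\,dy,\qquad|\nu|+|\nu'|\le2.$$
These tend to $0$ uniformly on $\mathcal C$. Thus $M_T-mf_T$ tends to $0$ together with its first two derivatives, uniformly on $\mathcal C$ in probability.

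The first two derivatives of $f_T$ are uniformly $O_{\mathbb P}(1)$, and $f_T\ge\lambda/4$ on $\mathcal C$ with probability tending to one. Differentiating $\widehat m_T-m=(M_T-mf_T)/f_T$ twice completes the proof. □

**Proof of Corollary 2.4**

The matrix $\widehat V$ is unchanged by shifts of $\psi$. By Lemma 4.3(a), (4.2) and $\widehat u=O_{\mathbb P}(1)$,
$$\frac1{Th^d}\sum_{t<T}w(Y_t)K\Big(\frac{\widehat\Theta_T-X_t}h\Big)\xrightarrow{\mathbb P}\mu_w(\Theta)f(\Theta),\qquad w=1,\psi,\psi^2.$$
Hence $\widehat V\to V$ in probability, and $\widehat H\to H$ in probability by Theorem 2.3(2). The matrix $G$ is positive definite, since no directional derivative of a compactly supported density vanishes identically. The claim follows from Theorem 2.3(1) and Slutsky's lemma. □

**Proof of Remark 2.5**

Lemmas 4.2 and 4.3 and Steps 1–3 use (H.4) only after conditioning on $\mathcal F_{t-\delta}$. So (4.5) still holds.

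Use the notation of Step 4, and let $B$ be the closed ball of radius $Rh$ about $\Theta$. The variables $\xi_t$ and $\xi_{t+s}$ are orthogonal for $s>\delta$. By (4.3), stationarity and Hölder's inequality,
$$\begin{aligned}\mathbb E(z^\top\nabla Z(0))^2&\le2h^{-d}\int_0^\delta\mathbb E|\zeta_0\zeta_s|\,ds+O(h^d)\\&\le C\int_0^\delta\big\{h^{-d}\,\mathbb P(X_0\in B,X_s\in B)\big\}^{1/2}ds+O(h^d).\end{aligned}$$
The last integrand is bounded. For each $s>0$ it is $O(h^{d/2})$, by (H.3)(i) with a lag smaller than $s$. Dominated convergence finishes the proof. □

## 5 Appendix

**Example 5.1** (*The assumptions can be satisfied.*) Let $X$ be a stationary Ornstein–Uhlenbeck process with covariance $e^{-|t|}$; it is mixing, hence ergodic. Take $Y=X$, $\psi(y)=e^{-y^2}$, $\mathcal C=[-1,1]$, and a smooth even compactly supported density $K$. Then $m=\psi$, $\Theta=0$ and $H=-2$.

For any $\delta>0$ and $t>\delta$, $p_t$ is the density of $N(e^{-\delta}X_{t-\delta},1-e^{-2\delta})$. For $t\le\delta$ we have $p_t=f$. These densities have uniformly bounded derivatives of each order, and the ergodic theorem gives (H.3)(ii). Equicontinuity and Scheffé's lemma give $\bar p_T\to f$ in $L^1$ a.s. The common Lipschitz bound then makes this convergence uniform on $\mathbb R$. So (A.4) and (A.5) hold.

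Condition (A.6) holds because $\psi(Y_t)$ is a positive bounded Lipschitz function of $X_t$. Conditions (A.1)–(A.3) and (A.7) are immediate. By Proposition 2.2, this process provides a counterexample to (1.2).

For a discrete time example, sample $X$ at the integers, and take $\psi(y)=y$ and $Y_t=e^{-X_t^2}+\epsilon_t$. Let the $\epsilon_t$ be independent standard normal variables, independent of $X$. Then (H.1)–(H.5) hold with $\sigma^2=1$.

**Example 5.2** (*The rate (1.1) can fail without (H.5).*) Let $d=2$, let $X$ have two independent coordinates as in Example 5.1, and take $Y=X$. Let $\mathcal C$ be the unit disc, $R=1$ and $h=T^{-1/5}$. Put
$$\psi=m=(1-\rho)_+,\qquad\rho(x)=(|x_1|-x_2^2)_++x_2^4.$$
Then $m$ is Lipschitz with a unique maximum at $0$. Conditions (A.1)–(A.6) hold with $\beta=1$, so (1.1) would give $\widehat\Theta_T=O(h)$ a.s.

Within distance $h$ of $x^*=(0,2\sqrt h)$ we have $\rho\le81h^2$. By Lemma 4.2 and (4.2), $f_T(x^*)>0$ with probability tending to one, and then $\widehat m_T(x^*)\ge1-81h^2$.

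The same two facts give
$$(Th^2)^{-1}\int_0^Tg(X_t/h)\,dt\xrightarrow{\mathbb P}f(0)\int g$$
for every bounded Borel $g$ with compact support. By a finite net argument, this convergence is uniform over bounded equicontinuous families with a common compact support. For bounded $v$ we have $\rho(hv)=h|v_1|+O(h^2)$. Hence, for each $M$, uniformly in $|u|\le M$,
$$h^{-1}\{1-\widehat m_T(hu)\}\xrightarrow{\mathbb P}\int|v_1|K(u-v)\,dv.$$
The limit is positive and continuous in $u$. Comparison with $\widehat m_T(x^*)$ shows that $\mathbb P(|\widehat\Theta_T|\le Mh)\to0$ for every $M$, which contradicts (1.1).
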